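# A Universal Chernoff Bound for Multi-Parameter Families in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-parameter exponential families, the likelihood ratio statistic obeys a Chernoff bound that does not depend on the family, so one stopping threshold serves every bandit model. With $d\ge2$ parameters, as for Gaussian arms with unknown variances, the available bounds contain curvature constants or other family-specific terms. We prove that no family-free bound exists for the usual statistic, and that one does exist once the $\lfloor d/2\rfloor$ largest terms of the log-likelihood ratio are discarded. The number $\lfloor d/2\rfloor$ is exact. The inequality is time-uniform, holds under adaptive sampling and requires no regularity. It yields asymptotically optimal algorithms for best-arm identification and regret minimization in every regular exponential family, with thresholds that depend on the family only through $d$.

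## 1. Introduction

In Best Arm Identification (BAI), a learner draws observations from $K$ unknown distributions, called arms, until it can name the one with the largest mean. The standard way to decide when to stop is to compare a Generalized Likelihood Ratio (GLR) with a threshold. For one-parameter exponential families, a single threshold of order $\log(1/\delta)+\log\log t$ works whatever the family (Kaufmann and Koolen, 2021). Most reward models have more than one parameter, however. Jourdan, Degenne and Kaufmann (2023) treated Gaussian arms with unknown variances, and already this case required an initial sampling phase, preliminary confidence regions and a control of the curvature of the model. We ask whether one calibration can serve all exponential families of a given dimension.

Formally, let $F:\mathcal X\to\mathbb R^d$ be measurable, with $d\ge1$, and consider the densities
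$$p_\theta(y)=\exp(\langle\theta,F(y)\rangle-\phi(\theta)),\qquad \theta\in\Theta=\{\phi<\infty\},$$
with respect to a base measure. The family is *regular* if $\Theta$ is open and $F$ is not almost surely contained in a hyperplane. We write $\mathrm{KL}(\theta,\lambda)=\mathbb E_\theta\log(p_\theta/p_\lambda)$.

Arm $a\in[K]$ has parameter $\theta_a$ and value $\mu(\theta_a)$, where $\mu$ is continuous and has no local maximum. The means of the Gaussian, Gamma, Beta, log-normal and multinomial families are examples. The best arm $a^\star$ is assumed unique, with value $\mu^\star$. At each round, a sampling rule selects an arm based on the past and receives a fresh observation. After $t$ rounds, arm $a$ has $N_{t,a}$ observations and Maximum Likelihood Estimator (MLE) $\theta_{t,a}$, when it exists.

**Definition 1.** An algorithm that stops at time $\tau_\delta$ and recommends $\hat a$ is *$\delta$-correct* if $\mathbb P(\tau_\delta<\infty,\ \hat a\neq a^\star)\le\delta$ on every instance.

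We answer the question by showing that a $d$-parameter family can overfit $\lfloor d/2\rfloor$ observations, and no more. Once that many terms are removed from the log-likelihood ratio, its supremum exceeds $x$ with probability at most $e^{-x}$ times a polynomial in $x$. The polynomial depends only on $d$, and not on the family, the parameter or the sample size (Theorem 3). If one term fewer is removed, no bound in terms of the dimension and the sample size can hold (Theorem 4).

We deduce a time-uniform inequality for sums over arms (Theorem 6), and a bound for the MLE that needs no preliminary confidence region (Corollary 7). Removing these terms costs nothing at first order, either in BAI or in regret minimization (Theorems 8 and 9).

**Related work.** Family-free inequalities for $d=1$ were given by Garivier and Cappé (2011) and Kaufmann and Koolen (2021). For $d\ge2$, classical results are asymptotic or have family-dependent constants (Efron and Truax, 1968; Kourouklis, 1984; Lai, 1988). Maillard (2018) assumes bounds on the Hessian of $\phi$. Chowdhury et al. (2023) control a regularized estimator in terms of an information gain, which has to be evaluated for each family.

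The closest result is the general inequality of Jourdan et al. (2023). It applies when the estimators lie in prescribed convex sets, and involves the ratio of the extreme eigenvalues of $\nabla^2\phi$ on those sets. They construct suitable sets for Gaussian arms.

Predictive likelihood ratios give valid tests in any model (Wasserman et al., 2020), and first-order optimal rates in general models are studied by Degenne and Serré (2026). A predictive log-likelihood differs from the maximized one by a family-dependent regret, typically of order $d\log n$, so these tests do not provide the inequality sought here.

Deleting the largest likelihood terms was proposed by Seo and Kim (2012) to avoid spurious maxima in normal mixtures. Bounded transforms of likelihood ratios give general Hellinger bounds up to constant factors (Baraud et al., 2017), whereas asymptotic optimality requires the exact rate $e^{-x}$. Our proof combines sample compression (Littlestone and Warmuth, 1986) with ideas from discrete geometry, which are credited where they are used.

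## 2. Lower Bounds and Trimmed GLR Stopping Rules

We recall the performance limits in Section 2.1 and define the statistics designed to reach them in Section 2.2.

### 2.1 Lower Bounds

Consider a regular family and an instance $\boldsymbol\theta=(\theta_a)_{a\in[K]}$. For $w$ in the probability simplex $\triangle_K$, let
$$\Gamma(\boldsymbol\theta,w)=\min_{b\ne a^\star}\ \inf_{\mu(\lambda_{a^\star})\le\mu(\lambda_b)}\ \sum_{c\in\{a^\star,b\}}w_c\,\mathrm{KL}(\theta_c,\lambda_c),\qquad T^\star(\boldsymbol\theta)^{-1}=\max_{w\in\triangle_K}\Gamma(\boldsymbol\theta,w).$$
Every $\delta$-correct algorithm satisfies $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge T^\star(\boldsymbol\theta)$ (Garivier and Kaufmann, 2016).

For regret minimization, let $\mathcal K(\theta,u)=\inf\{\mathrm{KL}(\theta,\lambda):\mu(\lambda)\ge u\}$. A policy with subpolynomial regret on all instances satisfies $\liminf_{T\to\infty}\mathbb E[N_{T,a}]/\log T\ge1/\mathcal K(\theta_a,\mu^\star)$ for $a\ne a^\star$ (Burnetas and Katehakis, 1996).

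### 2.2 Trimmed GLR Stopping Rules

Given $n$ observations, the GLR statistic against $\theta$ is $\sup_{\theta'}\sum_i\log(p_{\theta'}/p_\theta)(X_i)$. It equals $n\,\mathrm{KL}(\hat\theta_n,\theta)$ when the MLE $\hat\theta_n$ exists. For $d=1$, it exceeds $x$ with probability at most $2e^{-x}$ under $\theta$.

This rate already fails for Gaussians with unknown variance. There $\mathrm{KL}(\hat\theta_n,\theta)\ge\log(\sigma/\hat\sigma_n)-1/2$, and $\mathbb P(\hat\sigma_n\le u\sigma)$ is of order $u^{n-1}$ as $u\to0$. For fixed $n\geq 2$, the tail is therefore at least of order $e^{-(1-1/n)x}$. The statistic counts one observation too many, which suggests the following definition.

**Definition 2.** For an integer $j\ge0$, the *$j$-trimmed GLR statistic* is
$$G_n^{(j)}(\theta)=\sup_{\theta'\in\Theta}\ \min_{J\subseteq[n],\,|J|\le j}\ \sum_{i\in[n]\setminus J}\log\frac{p_{\theta'}(X_i)}{p_\theta(X_i)}.$$
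Throughout the paper,
$$k=\lfloor d/2\rfloor,\qquad D=d+1,\qquad G_n=G_n^{(k)}.$$

The inner minimum discards the $j$ largest positive terms. It is concave in $\theta'$, so $G_n(\theta)$ is the value of a convex optimization problem. The statistic is nonnegative, and for $d=1$ it is the usual GLR.

Let $G_{t,a}$ be the statistic computed from the observations of arm $a$ after round $t$. Define
$$Z_{a,b}(t)=\inf_{\mu(\lambda_a)\le\mu(\lambda_b)}\big(G_{t,a}(\lambda_a)+G_{t,b}(\lambda_b)\big).$$
Given thresholds $c_{a,b}$, the trimmed GLR stopping rule is
$$\tau_\delta=\inf\{t:\ \exists a,\ \forall b\ne a,\ Z_{a,b}(t)>c_{a,b}(N_t,\delta)\},\tag{1}$$
and it recommends such an arm $a$.

## 3. Calibration of the Thresholds

We first treat one arm (Section 3.1), then several adaptively sampled arms (Section 3.2).

### 3.1 One Arm

Theorem 3 is our main result.

**Theorem 3.** Let $X_1,X_2,\dots$ be i.i.d. with density $p_\theta$ in any $d$-dimensional exponential family. For all integers $N\ge1$ and all $x\ge1$,
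$$\mathbb P\big(\exists n\in[N,2N]:\ G_n(\theta)>x\big)\le(50D^2x)^{11D}\,e^{-x}.$$

Regularity is not assumed. Every distribution on $\mathbb R^d$ belongs to the exponential family that it generates, so Theorem 3 is a Chernoff bound for arbitrary random vectors. Theorem 4 shows that the amount of trimming cannot be reduced.

**Theorem 4.** Let $d\ge2$, $n\ge k$ and $x>0$. There exist a regular $d$-dimensional family with finite support and a parameter $\theta$ such that $G^{(k-1)}_n(\theta)>x$ with probability one under $\theta$.

In particular, when $d\ge2$, no finite function of $(d,n,\delta)$ bounds the usual GLR statistic with probability $1-\delta$ in all families.

The degree of the polynomial in Theorem 3 has the right order in $d$. In the family $\mathcal N(\theta,I_d)$, the terms discarded at the MLE tend to zero almost surely, so $2G_n(\theta)$ converges in law to $\chi^2_d$. The limiting tail is of order $x^{d/2-1}e^{-x}$.

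The number $k$ enters the proof through Lemma 5. Let $V$ be the space of functions $y\mapsto\langle\eta,F(y)\rangle+c$, which we identify with their coefficients $(\eta,c)\in\mathbb R^D$.

**Lemma 5.** Let $\nu$ be a measure on $\mathcal X$ with mass at most one. Let $\mathcal B\subset V$ be finite, with $\int e^\ell\,d\nu\le1$ for all $\ell\in\mathcal B$. For all $u_1,\dots,u_m\in[0,M]$,
$$\nu^{\otimes m}\big\{(y_i)_{i\le m}:\exists\ell\in\mathcal B,\ \forall i,\ \ell(y_i)\ge u_i\big\}\le m!\,8^m\,2^{9D}(1+M)\,e^{kM-\sum_iu_i}.$$

For a single function $\ell$, Markov's inequality gives $e^{-\sum_i u_i}$. Choosing $\ell$ after seeing the data thus costs essentially a factor $e^{kM}$, which the $k$ discarded terms pay for. The exponent $k$ is that of the upper bound theorem: a polytope with $n$ vertices in $\mathbb R^d$ has $O(n^{\lfloor d/2\rfloor})$ facets (McMullen, 1970).

### 3.2 Sum Over Arms

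Define
$$L(n)=2\log\big(2+\log_2\max\{n,1\}\big),\qquad \mathcal C_s(y)=y+12sD\log\big((9D)^4(1+y/s)\big).$$

**Theorem 6.** Let $\mathcal S\subseteq[K]$ have size $s\ge1$, and let $\delta\in(0,1]$. Under any sampling rule, with probability at least $1-\delta$, for all $t$,
$$\sum_{a\in\mathcal S}G_{t,a}(\theta_a)\le\mathcal C_s\Big(\log\frac1\delta+\sum_{a\in\mathcal S}L(N_{t,a})\Big).\tag{2}$$
Consequently, the rule (1) is $\delta$-correct with
$$c_{a,b}(N_t,\delta)=\mathcal C_2\Big(\log\frac{K-1}\delta+L(N_{t,a})+L(N_{t,b})\Big).\tag{3}$$

These thresholds are valid from the first round. For fixed $d$ and $K$, they equal $\log(1/\delta)+O(\log\log(1/\delta)+\log\log t)$. The iterated logarithm in $t$ is already necessary in (2) for Gaussian arms with known variance.

Corollary 7 returns to the MLE. It involves an observable measure of how outlying the sample is under the fitted distribution:
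$$\rho_{t,a}=\max_X\ \sup_{f\in V\setminus\{0\}}\frac{f(X)}{\mathbb E_{\theta_{t,a}}|f|},$$
where $X$ ranges over the observations of arm $a$.

**Corollary 7.** In a regular family, with probability at least $1-\delta$, at all times $t$ at which the MLEs of the arms in $\mathcal S$ exist,
$$\sum_{a\in\mathcal S}(N_{t,a}-k\rho_{t,a})\,\mathrm{KL}(\theta_{t,a},\theta_a)\le\mathcal C_s\Big(\log\frac1\delta+\sum_{a\in\mathcal S}L(N_{t,a})\Big)+k\sum_{a\in\mathcal S}\rho_{t,a}.$$

The correction is evaluated at the MLE alone, so no region known to contain $\theta_a$ is needed.

## 4. Sampling Rules

We now show that trimming preserves the optimality of two standard algorithms. In this section the family is regular.

**Track-and-Stop.** If the MLEs $\boldsymbol\theta_t=(\theta_{t,a})_a$ exist and have a unique best arm, let $w_t$ maximize $\Gamma(\boldsymbol\theta_t,\cdot)$. Otherwise, let $w_t$ be uniform. Arms are chosen by C-tracking (Garivier and Kaufmann, 2016, Lemma 7). For any sequence $(w_t)$ in the simplex, this procedure guarantees
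$$N_{t,a}\ge\sqrt t-2K,\qquad\Big\|N_t-\sum_{r=0}^{t-1}w_r\Big\|_\infty\le K(1+\sqrt t).\tag{4}$$

**Theorem 8.** With the stopping rule (1) and the thresholds (3), this algorithm is $\delta$-correct and satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le T^\star(\boldsymbol\theta).$$

**KL-UCB.** Let $\delta_t=1/(t\log^2(et))$ and $\beta(t)=\mathcal C_1(\log(1/\delta_t)+L(t))$. After an arbitrary first pull, the policy pulls at round $t+1$ an arm maximizing
$$U_a(t)=\sup\{\mu(\lambda):G_{t,a}(\lambda)\le\beta(t)\}.$$

**Theorem 9.** For every $a\ne a^\star$, this policy satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E[N_{T,a}]}{\log T}\le\frac1{\mathcal K(\theta_a,\mu^\star)}.$$

Burnetas and Katehakis (1996) analyzed the untrimmed index under a deviation condition to be checked in each model. For Gaussians with unknown variances, Cowan et al. (2018) obtained optimality by lowering the sample count in the index. Trimming provides such a correction for all regular families at once.

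## 5. Conclusion

A family-free Chernoff bound holds for the $j$-trimmed GLR statistic in dimension $d$ if and only if $j\ge\lfloor d/2\rfloor$. It gives one calibration for all exponential families of that dimension.

Our numerical constants are large, and thresholds designed for a specific family should be preferred at moderate confidence levels. Two quantitative questions remain open. The first is the exact degree of the polynomial in Theorem 3, which lies between $d/2-1$ and $11(d+1)$. The second is whether the resulting bound $\mathbb E[G_n(\theta)]=O(D\log D)$ can be improved to $O(D)$.

## Appendix A. Outline

- Appendix B proves Lemma 5.
- Appendix C proves Theorems 3 and 4.
- Appendix D proves Theorem 6 and Corollary 7.
- Appendix E proves Theorems 8 and 9.

We repeatedly use Ville's inequality: a nonnegative martingale with initial value at most one ever reaches $e^x$ with probability at most $e^{-x}$.

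## Appendix B. Counting Cuts

### B.1 Deterministic Counts

Let $g_1,\dots,g_n$ be affine functions on $\mathbb R^p$. A set $S\subseteq[n]$ is a *cut* if some point $v$ satisfies $g_i(v)>0$ for $i\in S$ and $g_i(v)<0$ for $i\notin S$. The functions are *simple* if every subfamily with a common zero has linearly independent gradients.

Lemma 10 combines the argument of Seidel (1995) with the random sampling of Clarkson and Shor (1989).

**Lemma 10.** Suppose the functions are simple. Let $\mathcal J$ be the family of sets of size at most $\lfloor p/2\rfloor$ that are contained in a cut of size at most $m+p$. The number of cuts of size at most $m$ is at most $2^{m+2p+1}|\mathcal J|$.

*Proof.* Passing to a quotient only improves the bound, so we assume that the gradients span $\mathbb R^p$. The case $p=0$ is immediate.

For a point $v$, let $S_v=\{i:g_i(v)>0\}$ and $B_v=\{i:g_i(v)=0\}$. Call $v$ a vertex if $|B_v|=p$. For a cut $S$, the polyhedron on which $g_i\ge0$ for $i\in S$ and $g_i\le0$ for $i\notin S$ is nonempty and contains no line. It therefore contains a vertex $v$, and $S_v\subseteq S\subseteq S_v\cup B_v$. Each vertex accounts for at most $2^p$ cuts, so it remains to count the vertices with $|S_v|\le m$.

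Fix a vector $z$ that is not in the span of any $p-1$ gradients. At a vertex $v$, write $z=\sum_{i\in B_v}\gamma_i\nabla g_i$, where all $\gamma_i$ are nonzero. Choose $\sigma\in\{-1,1\}$ such that $J=\{i\in B_v:\sigma\gamma_i<0\}$ has at most $\lfloor p/2\rfloor$ elements. By simplicity, $S_v\cup B_v$ is a cut, so $J\in\mathcal J$. Since
$$\sigma\langle z,v'-v\rangle=\sum_{i\in B_v}\sigma\gamma_i\,g_i(v'),$$
the point $v$ is the unique maximizer of $\sigma\langle z,\cdot\rangle$ subject to $g_i=0$ for $i\in J$ and $g_i\le0$ for $i\in B_v\setminus J$.

Now fix $(\sigma,J)$ and let $R$ be a uniformly random subset of $[n]\setminus J$. For each vertex $v$ assigned to $(\sigma,J)$, the event
$$\{B_v\setminus J\subseteq R,\ \ R\cap S_v=\emptyset\}$$
has probability at least $2^{-p-m}$. On this event, $v$ is the unique maximizer of $\sigma\langle z,\cdot\rangle$ subject to $g_i=0$ on $J$ and $g_i\le0$ on $R$. These events are therefore disjoint, and at most $2^{p+m}$ vertices are assigned to $(\sigma,J)$. ∎

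Lemma 11 deduces that $k+1$ random points rarely share a half-space containing few other points.

**Lemma 11.** Let $Y_1,\dots,Y_n$ be i.i.d. in $\mathcal X$, with $n\ge k+1$. The probability that some $f\in V$ is positive at $Y_1,\dots,Y_{k+1}$, and at no more than $q$ of the $n$ points, is at most $4^q2^{3D}/(n-k)$.

*Proof.* Consider a set $\{i:f(Y_i)>0\}$. Without changing it, we can perturb $f$ so that it vanishes at no $Y_i$ and has a nonzero constant coefficient. After rescaling, the set is a cut of one of the two families
$$\eta\mapsto\langle\eta,F(Y_i)\rangle+1,\qquad\eta\mapsto\langle\eta,F(Y_i)\rangle-1$$
on $\mathbb R^d$. A small generic perturbation of the constant terms makes each family simple and preserves all its cuts. By Lemma 10, there are at most $2^{q+2d+2}\sum_{j\le k}\binom nj$ such sets of size at most $q$.

Each of them has at most $2^q$ subsets of size $k+1$. By exchangeability, the probability is at most
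$$4^q2^{2D}\sum_{j\le k}\frac{\binom nj}{\binom n{k+1}}=4^q2^{2D}\sum_{j\le k}\frac{\binom{k+1}j}{\binom{n-j}{k+1-j}}\le\frac{4^q2^{2D}2^{k+1}}{n-k}.$$
We conclude with $k+1\le D$. ∎

### B.2 Proof of Lemma 5

We attach random heights to points of $\mathcal X$ and count cuts in $\mathbb R^D$. For odd $d$, a worst-case count would give the exponent $k+1$, and the randomness of the heights lowers it to $k$. Related savings appear in Kaplan et al. (2011) and Har-Peled and Raichel (2015).

Assume $m\ge1$ and $\alpha=\nu(\mathcal X)>0$, the other cases being trivial. Let $\Pi$ be a Poisson process on $\mathcal X\times(0,e^M)$ with intensity $\nu(dy)\,dh$. To a point $(y,h)$, associate the affine function $\ell\mapsto\ell(y)-\log h$ on $V=\mathbb R^D$. Given the locations $y$, the heights $h$ are independent and have densities, so these functions are almost surely simple. Let $W$ be the number of cuts of size $m$.

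We use the Mecke formula. It states that the expected number of ordered $m$-tuples of distinct points of $\Pi$ with a given property is the integral, against the $m$-fold intensity, of the probability that the property holds after adding those points to $\Pi$.

**Lower bound.** Let $E$ be the set in the statement of the lemma. Take $(y_i)\in E$ with witness $\ell$, and heights $h_i<e^{u_i}$. With probability at least $\exp(-\int e^\ell d\nu)\ge e^{-1}$, no point $(y,h)$ of $\Pi$ satisfies $h\le e^{\ell(y)}$. In that case the added points $(y_i,h_i)$ form a cut. Hence
$$m!\,\mathbb E[W]\ge e^{-1}e^{\sum_iu_i}\,\nu^{\otimes m}(E).\tag{5}$$

**Upper bound.** Let $q=m+D$. Lemma 10 gives $W\le2^{m+2D+1}|\mathcal J|$, where the members of $\mathcal J$ have size at most $\lfloor D/2\rfloor\le k+1$. The expected number of subsets of $\Pi$ of size at most $k$ is at most $\sum_{j\le k}e^{jM}/j!\le e\cdot e^{kM}$.

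Suppose that a set $J$ of size $k+1$ lies in a cut of size at most $q$, realized by $\ell$. Let $h$ be the smallest height in $J$. Then $f=\ell-\log h$ is positive at the locations of $J$. Moreover, every point of height below $h$ at whose location $f$ is positive belongs to the cut.

The number $n'$ of points of $\Pi$ below height $h$ is Poisson with mean $\alpha h$, and their locations are i.i.d. with law $\nu/\alpha$. We apply Lemma 11 with $n=k+1+n'$, and use $\mathbb E[1/(n'+1)]\le1/(\alpha h)$. With $A=4^q2^{3D}$, the Mecke formula bounds the expected number of such sets $J$ by
$$e^{kM}\int_0^{e^M}\alpha^{k+1}\min\Big\{1,\frac A{\alpha h}\Big\}\,dh\le e^{kM}(1+AM).$$
Thus $\mathbb E|\mathcal J|\le A(1+M)e^{kM}$, and
$$\mathbb E[W]\le2^{3m+7D+1}(1+M)e^{kM}.$$
Combining this with (5) and $2e\le2^{2D}$ proves the lemma. ∎

## Appendix C. Concentration for One Arm

### C.1 Proof of Theorem 3

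Let $P$ be the law of the observations. Define the measure $Q=2NP$ and the number $\Lambda=50D^2x\ge200$. For $\ell\in V$, write
$$G_n[\ell]=\min_{|J|\le k}\sum_{i\in[n]\setminus J}\ell(X_i).$$
Every log-likelihood ratio against $\theta$ belongs to $\mathcal L=\{\ell\in V:\int e^\ell dP=1\}$.

The first three steps remove the dependence on $N$. The last two describe $\ell$ with a few observations and apply Lemma 5 to them.

**Step 1: Localization.** Suppose $G_n[\ell]>x$, with $\ell\in\mathcal L$ and $n\in[N,2N]$. Then $n>k$, and so $n-k\ge n/(k+1)\ge N/D$.

Let $b(\ell)=-\log\int e^{\ell/2}dP\ge0$. The function $\ell/2+b(\ell)$ belongs to $\mathcal L$, and
$$G_n[\ell/2+b(\ell)]\ge G_n[\ell]/2+(n-k)\,b(\ell).$$
As long as $(n-k)b(\ell)\ge x/2$, replace $\ell$ by this function. This preserves $G_n[\ell]>x$. The $j$-th iterate is $2^{-j}\ell-\log\int e^{2^{-j}\ell}dP$, which tends to zero pointwise by dominated convergence. The procedure therefore stops.

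Since $\int(e^{\ell/2}-1)^2dP=2-2e^{-b(\ell)}\le2b(\ell)$, the final function satisfies
$$\int(e^{\ell/2}-1)^2\,dQ\le2Dx.\tag{6}$$

The map $\ell\mapsto G_n[\ell]$ is continuous, and every subset of $V$ is separable. By monotone convergence, it suffices to bound the probability of
$$\mathcal E=\{\exists n\le2N,\ \exists\ell\in\mathcal B:\ G_n[\ell]>x\}$$
for an arbitrary finite set $\mathcal B\subset\mathcal L$ of functions satisfying (6). We fix such a set, containing a nonzero function, and an ordering of it.

**Step 2: An exceptional region.** Among the bases of $\operatorname{span}\mathcal B$ contained in $\mathcal B$, choose one, $f_1,\dots,f_r$, with the largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). We have $r\le D$ and, by Cramer's rule, every $\ell\in\mathcal B$ equals $\sum_jc_j(\ell)f_j$ with $c(\ell)\in[-1,1]^r$. Let
$$\Omega=\{y:\max_j|f_j(y)|>1\}.$$
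Using $\min\{u^2,1\}\le7(e^{u/2}-1)^2$ and $e^u\le2+2(e^{u/2}-1)^2$, we obtain from (6)
$$\int\min\{f_j^2,1\}\,dQ\le14Dx,\qquad Q(\Omega)\le14D^2x,\qquad\int_\Omega e^\ell\,dQ\le30D^2x\quad(\ell\in\mathcal B).\tag{7}$$

Lemma 5 therefore applies to $\nu=\Lambda^{-1}Q|_\Omega$. We will use it with $m\le D+k\le3D/2$ and $M\le x$. In this range $8m\le\Lambda$, $2^9\le\Lambda^{3/2}$ and $1+M\le\Lambda^{D/2}$, so
$$\Lambda^m\,m!\,8^m\,2^{9D}(1+M)\le\Lambda^{5D}.\tag{8}$$

**Step 3: A good event.** Consider the following conditions on $X_1,\dots,X_{2N}$.

1. At most $\Lambda$ observations lie in $\Omega$.
2. For all $j\le r$ and $n\le2N$, we have $\big|\sum_{i\le n,\,X_i\notin\Omega}f_j(X_i)\big|\le\Lambda$.
3. No $\ell\in\mathcal B$ is at least $x$ at $k+1$ observations lying in $\Omega$.

If a bounded function $g$ satisfies $\int(e^g-1)\,dQ\le\Lambda-x$, then $(\int e^gdP)^n\le e^{\Lambda-x}$ for $n\le2N$. Ville's inequality then gives
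$$\mathbb P\Big(\exists n\le2N:\sum_{i\le n}g(X_i)>\Lambda\Big)\le e^{-x}.$$
By (7), this applies to $g=\mathbf 1_\Omega$. It also applies to $g=f_j\mathbf 1_{\Omega^c}$ and to $-g$. Indeed, $\int(e^{f_j}-1)\,dQ=0$ implies
$$\int(e^g-1)\,dQ=\int_\Omega(1-e^{f_j})\,dQ\in[-30D^2x,\ 14D^2x].$$
Since $|g|\le1$, we have $e^g+e^{-g}-2\le2g^2$, and hence
$$\int(e^{-g}-1)\,dQ\le28Dx+30D^2x\le\Lambda-x.$$

For condition 3, take a union bound over at most $(2N)^{k+1}$ tuples of indices, and note that $2NP|_\Omega=\Lambda\nu$. Lemma 5 with $u_i=M=x$, together with (8), bounds the failure probability by $\Lambda^{5D}e^{-x}$.

All three conditions thus hold outside an event of probability at most
$$(2D+1+\Lambda^{5D})\,e^{-x}.\tag{9}$$

**Step 4: Compression.** Suppose that the three conditions hold and that $G_n[\ell]>x$, with $n\le2N$ and $\ell\in\mathcal B$.

Among the indices $i\le n$ with $X_i\in\Omega$ and $\ell(X_i)>0$, let $J$ consist of the $k$ with the largest values of $\ell$, or all of them if there are fewer. Let $R=\{i\le n:X_i\in\Omega\}\setminus J$. Then
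$$\sum_{i\in[n]\setminus J}\ell(X_i)>x.$$
By condition 3, $\ell(X_i)<x$ for $i\in R$. By condition 2, the observations outside $\Omega$ contribute at most $D\Lambda$ to the sum. As $|R|\le\Lambda$, it follows that
$$-(D+x)\Lambda\le\ell(X_i)<x\qquad(i\in R).$$

Carathéodory's theorem, applied to the average of $F(X_i)$ over $R$, gives $I\subseteq R$ with $|I|\le D$, and weights $\omega_i\ge0$ with sum $|R|$, such that
$$\sum_{i\in R}f(X_i)=\sum_{i\in I}\omega_if(X_i)\qquad\text{for all }f\in V.\tag{10}$$
If $R$ is empty, take $I$ empty. Define
$$u_i=\frac{\lfloor\Lambda\ell(X_i)\rfloor}\Lambda\quad(i\in I),\qquad M=\max\big(\{0\}\cup\{u_i:i\in I\}\big),\qquad U=\sum_{i\in I}\max\{u_i,0\}.$$
Then $M\le x$, and $\ell(X_i)\ge M$ for $i\in J$. If $M>0$, then $|J|=k$. In all cases,
$$|J|\,M=kM.\tag{11}$$

Partition $[-1,1]^r$ into $\lceil2D\Lambda\rceil^r\le\Lambda^{3D/2}$ cubes of side at most $1/(D\Lambda)$. The *label* consists of the cube containing $c(\ell)$, the sizes $|I|$ and $|J|$, and the list $(u_i)$. Each $u_i$ takes at most $\Lambda^3$ values, and there are at most $\Lambda$ pairs of sizes. So there are at most $\Lambda^{5D}$ labels.

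Call $\ell'\in\mathcal B$ *compatible* if $c(\ell')$ lies in the cube of the label and
$$\ell'(X_i)\in[u_i,u_i+1/\Lambda)\quad(i\in I),\qquad\ell'(X_i)\ge M\quad(i\in J).$$
The function $\ell$ is compatible. Let $\ell'$ be the first compatible function in the ordering of $\mathcal B$.

The sum of $\ell-\ell'$ over the first $n$ observations that lie outside $\Omega$ is at most $1$, by condition 2. Its sum over $R$ is at most $1$, by (10). Finally, $\sum_{i\in I}\ell'(X_i)\le U+1$. Therefore
$$\sum_{i\in[n]\setminus(I\cup J)}\ell'(X_i)>x-U-3.\tag{12}$$

**Step 5: Union bound.** Fix a label satisfying (11), and deterministic disjoint tuples $I,J$ of indices in $[2N]$ with the prescribed sizes. Let $\mathcal A_{I,J}$ be the event that these observations lie in $\Omega$ and that a compatible function exists.

This event and the first compatible function $\ell'$ depend only on $(X_i)_{i\in I\cup J}$. Conditionally on these observations, the others are i.i.d. with law $P$, and $\int e^{\ell'}dP=1$. By Ville's inequality, (12) holds for some $n$ with conditional probability at most $e^{-x+U+3}$.

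We apply Lemma 5 to the coordinates in $J$, at level $M$, and to the coordinates in $I$ with $u_i\ge0$, at levels $u_i$. Each remaining coordinate contributes a factor $\nu(\mathcal X)\le1$. There are at most $(2N)^{|I|+|J|}$ choices of tuples, so (8) and (11) give
$$\sum_{I,J}\mathbb P(\mathcal A_{I,J})\le\Lambda^{5D}e^{kM-|J|M-U}=\Lambda^{5D}e^{-U}.$$
The factors $e^U$ and $e^{-U}$ cancel. Summing over the labels and adding (9), we obtain
$$\mathbb P(\mathcal E)\le\big(e^3\Lambda^{10D}+\Lambda^{5D}+2D+1\big)e^{-x}\le\Lambda^{11D}e^{-x}.\qquad∎$$

### C.2 Proof of Theorem 4

Let $c=x+2$. Choose $R\ge2$ and an integer $H>d$ so large that
$$(R-1)(1-1/R)^{k-1}\ge1,\qquad e^{2kc/R}+ke^c/H\le e^{1/n}.$$
Let $P$ be uniform on $\{R,R^2,\dots,R^H\}$, and let $F(y)=(y,y^2,\dots,y^d)$. The family with base measure $P$ is regular, with $\Theta=\mathbb R^d$. We take $\theta=0$.

For any sample, let $y_1\ge\dots\ge y_k$ be its $k$ largest observations. Since $2k\le d$, the polynomial
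$$f(y)=c\Big(1-\prod_{j=1}^k(1-y/y_j)^2\Big)$$
belongs to $V$. On the support of $P$, there are three cases.

- At each $y_j$, we have $f=c$.
- At a point $y<y_k$, all ratios $y/y_j$ are at most $1/R$, so $0\le f(y)\le2kc/R$.
- At any other point, $|1-y/y_k|\ge R-1$ and $|1-y/y_j|\ge1-1/R$ for all $j$, so $f(y)\le0$.

Hence $\int e^fdP\le e^{1/n}$, and the log-likelihood ratio $\ell=f-\log\int e^fdP$ satisfies $\ell\ge f-1/n$. All observations have $f\ge0$, and at least $k$ of them have $f=c$. After deleting any $k-1$ or fewer observations, the sum of $\ell$ is at least $c-1>x$. ∎

## Appendix D. Concentration for a Sum Over Arms

### D.1 Proof of Theorem 6

Consider the sequence of observations of one arm, and write $G_n$ for its statistic at the true parameter. By Theorem 3, $G_n$ is almost surely finite. For integers $j\ge0$ and $x\ge1$, let
$$\mathcal E_{j,x}=\{\exists n\in[2^j,2^{j+1}):G_n>x\}.$$
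Define
$$M_n=\frac12+\sum_{j\ge0}\sum_{x\ge1}\frac{e^x(50D^2x)^{-11D}}{(j+1)(j+2)(x+1)(x+2)}\ \mathbb P(\mathcal E_{j,x}\mid X_1,\dots,X_n).$$
This is a nonnegative martingale, and $M_0\le1$ by Theorem 3.

If $G_n>1$, the conditional probability equals one for $j=\lfloor\log_2n\rfloor$ and $x=\lceil G_n\rceil-1$. Keeping only this term, and using $e(G_n+1)(G_n+2)\le(50D^2(1+G_n))^D$, we get
$$\log M_n\ge G_n-12D\log\big(50D^2(1+G_n)\big)-L(n).\tag{13}$$
If $G_n\le1$, then (13) follows from $M_n\ge1/2$.

Let $M_{n,a}$ be this martingale for arm $a$. At each round, at most one factor of $\prod_{a\in\mathcal S}M_{N_{t,a},a}$ changes, and it does so through a fresh observation. The product is therefore a martingale under any sampling rule. With probability at least $1-\delta$, it stays below $1/\delta$.

On this event, set
$$z=\frac1s\sum_{a\in\mathcal S}G_{t,a}(\theta_a),\qquad y=\frac1s\Big(\log\frac1\delta+\sum_{a\in\mathcal S}L(N_{t,a})\Big).$$
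By (13) and the concavity of the logarithm,
$$z\le y+12D\log\big(50D^2(1+z)\big).\tag{14}$$
The inequality $\log(1+z)\le(1+z)/(24D)+\log(24D)-1$ then gives
$$1+z\le2y+24D\log(1200D^3)\le2y+120D^2.$$
Substituting into (14) yields $z\le y+12D\log((9D)^4(1+y))$, which is (2).

If the rule (1) recommends $a\ne a^\star$, the true parameters are feasible in the infimum defining $Z_{a,a^\star}$. At the stopping time, we then have
$$G_{t,a}(\theta_a)+G_{t,a^\star}(\theta_{a^\star})>c_{a,a^\star}(N_t,\delta).$$
By (2), this has probability at most $\delta/(K-1)$ for each $a$. A union bound concludes the proof. ∎

### D.2 Proof of Corollary 7

For any two parameters and $\ell=\log(p_\theta/p_\lambda)$, the inequality $\log u\le u/e$ gives $\mathbb E_\theta\max\{-\ell,0\}\le1/e$. Hence
$$\mathbb E_\theta|\ell|\le\mathrm{KL}(\theta,\lambda)+1.\tag{15}$$
Take $\theta'=\theta_{t,a}$ in the definition of $G_{t,a}(\theta_a)$. The full sum equals $N_{t,a}\mathrm{KL}(\theta_{t,a},\theta_a)$. By (15), each discarded term is at most $\rho_{t,a}(\mathrm{KL}(\theta_{t,a},\theta_a)+1)$. The result follows from (2). ∎

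## Appendix E. Sample Complexity and Regret

Lemma 12 shows that the effect of trimming vanishes uniformly over the alternative parameter.

**Lemma 12.** Consider a regular family, $\theta\in\Theta$ and $\varepsilon\in(0,1)$.

1. The sublevel sets of $\mathrm{KL}(\theta,\cdot)$ are compact.
2. Every small enough neighborhood $\mathcal U$ of $\theta$ satisfies
$$|\mathrm{KL}(\theta',\lambda)-\mathrm{KL}(\theta,\lambda)|\le\varepsilon(1+\mathrm{KL}(\theta,\lambda))\qquad(\theta'\in\mathcal U,\ \lambda\in\Theta).$$
3. Fix such a neighborhood. Under $\theta$, there is a random integer $n_\varepsilon$ with finite moments of all orders such that, for all $n\ge n_\varepsilon$, the MLE exists and lies in $\mathcal U$, and
$$G_n(\lambda)\ge n\big((1-\varepsilon)\mathrm{KL}(\theta,\lambda)-\varepsilon\big)\qquad(\lambda\in\Theta).$$

*Proof.* Let $\bar F=F-\mathbb E_\theta F$. Then
$$\log(p_\theta/p_\lambda)=\mathrm{KL}(\theta,\lambda)+\langle\theta-\lambda,\bar F\rangle.$$
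The map $v\mapsto\mathbb E_\theta|\langle v,\bar F\rangle|$ is a norm. By (15), there is thus a constant $\kappa$ such that
$$\|\theta-\lambda\|\le\kappa(1+\mathrm{KL}(\theta,\lambda))\qquad(\lambda\in\Theta).\tag{16}$$
The sublevel sets are therefore bounded. They are closed because $\phi$ is lower semicontinuous on $\mathbb R^d$. This proves the first claim.

The second claim follows from (16) and the identity
$$\mathrm{KL}(\theta',\lambda)-\mathrm{KL}(\theta,\lambda)=\mathrm{KL}(\theta',\theta)+\langle\theta-\lambda,\mathbb E_{\theta'}\bar F\rangle.$$

For the third claim, let $\xi_n=\|\sum_{i\le n}\bar F(X_i)\|+k\max_{i\le n}\|\bar F(X_i)\|$. Taking $\theta'=\theta$ in the definition of $G_n(\lambda)$ gives
$$G_n(\lambda)\ge(n-k)\,\mathrm{KL}(\theta,\lambda)-\kappa\,\xi_n\,(1+\mathrm{KL}(\theta,\lambda)).$$
Since $\nabla\phi$ is a local diffeomorphism, there is $\gamma>0$ such that all the conclusions hold whenever $n\ge2k/\varepsilon$ and $\xi_n\le\gamma n$. As $\Theta$ is open, $\|\bar F\|$ has an exponential moment, so $\mathbb P(\xi_n>\gamma n)$ decays exponentially in $n$. The last $n$ at which this event occurs has finite moments of all orders. ∎

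### E.1 Proof of Theorem 8

Correctness follows from Theorem 6. Write $\Gamma^\star=1/T^\star(\boldsymbol\theta)$. It is finite, and it is positive by the first claim of Lemma 12 and the continuity of $\mu$.

The function $\Gamma(\boldsymbol\theta,\cdot)$ is an infimum of linear functions, hence concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2). It is therefore uniformly continuous.

Fix $\varepsilon>0$ such that $\zeta=\varepsilon(1+\Gamma^\star)<\Gamma^\star/6$. Apply Lemma 12 to each arm, with neighborhoods on which $a^\star$ remains the unique best arm. By (4), its conclusions hold for all arms from the round
$$t_0=\big(\max_an_{\varepsilon,a}+2K\big)^2$$
onwards, and $\mathbb E[t_0]<\infty$.

For $t\ge t_0$, the second claim of the lemma gives $|\Gamma(\boldsymbol\theta_t,w)-\Gamma(\boldsymbol\theta,w)|\le\zeta$ for all $w$. Hence $\Gamma(\boldsymbol\theta,w_t)\ge\Gamma^\star-2\zeta$. By concavity and nonnegativity,
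$$\Gamma\Big(\boldsymbol\theta,\frac1t\sum_{r=0}^{t-1}w_r\Big)\ge\Gamma^\star-3\zeta\qquad(t\ge t_0/\varepsilon).$$
By (4) and uniform continuity, there is a deterministic $t_1$ such that $\Gamma(\boldsymbol\theta,N_t/t)\ge\Gamma^\star-4\zeta$ for $t\ge\max\{t_0/\varepsilon,t_1\}$. For these $t$, the third claim of the lemma yields
$$\min_{b\ne a^\star}Z_{a^\star,b}(t)\ge t\big((1-\varepsilon)\Gamma(\boldsymbol\theta,N_t/t)-\varepsilon\big)\ge t(\Gamma^\star-5\zeta).$$

The thresholds (3) are at most $(1+\varepsilon)\log(1/\delta)+\zeta t+C_\varepsilon$, for a constant $C_\varepsilon$ that does not depend on $t$ or $\delta$. Therefore
$$\tau_\delta\le\frac{t_0}\varepsilon+t_1+1+\frac{(1+\varepsilon)\log(1/\delta)+C_\varepsilon}{\Gamma^\star-6\zeta}.$$
We take expectations and divide by $\log(1/\delta)$. Letting $\delta\to0$ and then $\varepsilon\to0$ concludes the proof. ∎

### E.2 Proof of Theorem 9

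Fix $a\ne a^\star$ and let
$$\kappa_\varepsilon=(1-\varepsilon)\,\mathcal K(\theta_a,\mu^\star-\varepsilon)-\varepsilon.$$
By the first claim of Lemma 12 and the continuity of $\mu$, we have $\kappa_\varepsilon\to\mathcal K(\theta_a,\mu^\star)>0$ as $\varepsilon\to0$. Take $\varepsilon$ such that $\kappa_\varepsilon>0$.

Theorem 6 with $\mathcal S=\{a^\star\}$ gives $\mathbb P(U_{a^\star}(t)<\mu^\star)\le\delta_t$. Suppose instead that $U_{a^\star}(t)\ge\mu^\star$ and that arm $a$ is pulled at round $t+1\le T$. Then some $\lambda$ satisfies $\mu(\lambda)\ge\mu^\star-\varepsilon$ and $G_{t,a}(\lambda)\le\beta(T)$. By the third claim of Lemma 12, either $N_{t,a}<n_{\varepsilon,a}$ or $N_{t,a}\le\beta(T)/\kappa_\varepsilon$. Hence
$$\mathbb E[N_{T,a}]\le\frac{\beta(T)}{\kappa_\varepsilon}+\mathbb E[n_{\varepsilon,a}]+2+\sum_{t\ge1}\delta_t.$$
The series converges and $\beta(T)\sim\log T$. Letting $T\to\infty$ and then $\varepsilon\to0$ concludes the proof. ∎
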